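\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}

\newcommand{\cG}{{\cal G}}
\newcommand{\cH}{{\cal H}}
\newcommand{\s}{{\mathfrak l}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of the Conflict Graph Refinement Theorem\\ for Wireless Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Interference in a wireless network adds up over all transmitters, whereas graph algorithms see only pairs.
\emph{How much is lost by describing interference with a graph?}
Halld\'orsson and Tonoyan showed that the loss is a factor $O(\log\log\Delta)$, where $\Delta$ measures the diversity of link lengths and rates. Their theorem concerns the noise-free physical model, with individual link thresholds above $1$, in metrics of doubling dimension below the path loss exponent.

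We give a short, self-contained proof of this theorem, including its guarantees of oblivious power and constant inductive independence. The proof uses a single distance between links, one count of interferers, and one lemma about the weakest link of a feasible set.
\end{abstract}

\section{Introduction}

Most scheduling problems in wireless networks come down to choosing sets of links that can transmit together. In the \emph{physical model}, such a set is \emph{feasible} if powers can be chosen so that every signal exceeds the total interference at its receiver by a prescribed factor. This factor, the \emph{threshold} of the link, depends on its data rate.

Halld\'orsson and Tonoyan~\cite[Thm.~1]{HT17} proved that this condition is well approximated by a conflict graph. Independent sets of their graph are feasible, every feasible set splits into $O(\log\log\Delta)$ independent sets, and the graph admits constant factor approximations for coloring and maximum weight independent set. Here $\Delta$ is the ratio of the largest to the smallest \emph{effective length}, a quantity that combines the length of a link with its threshold. Their algorithms for scheduling, routing and rate control all rest on this theorem.

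The graph in~\cite{HT17} is defined by the product of the two sender--receiver distances between a pair of links. Its analysis takes seven lemmas and an imported signal-strengthening theorem. We show that the ordinary distance between two links is enough, even for arbitrary thresholds, and that the analysis then needs only one short lemma. Our assumptions are those of~\cite{HT17}: there is no ambient noise, no threshold is below $1$, and the doubling dimension $m$ of the metric is less than the path loss exponent $\alpha$.

\subparagraph*{Our Results}
We prove the theorem in full (Thm.~\ref{T:main}). The simplification has three sources.
\begin{itemize}
\item \emph{One distance.} Adjacency depends only on the effective lengths and the minimum distance between the two links. The estimate for a product of distances in a triple of links~\cite[Lemma~1]{HT17}, with its two supporting lemmas, gives way to the triangle inequality.
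\item \emph{The weakest link.} We show that a feasible set is sparse by reading off the constraint of one extremal link. This removes signal strengthening and the intermediate conflict graph that it produces.
\item \emph{One count.} We count the links whose interference on a given link exceeds a given level, treating shorter and longer links together. This replaces the three lemmas that establish feasibility in~\cite{HT17}.
\end{itemize}
The method also proves the theorem for the original graphs of~\cite{HT17}. In addition, it determines, up to endpoints, which exponents can be used in these graphs with the standard oblivious powers in Euclidean space. This corrects the range stated in an auxiliary result of~\cite{HT17}. The $\Omega(\log\log\Delta)$ lower bound of that paper is a separate result, which we do not revisit.

\subparagraph*{Related work}
The conflict graph approach was developed for uniform thresholds in~\cite{HT15a}, and combined with oblivious power in~\cite{HT15b}. Our graph is that of~\cite{HT15b}, with effective lengths in place of lengths. A rule of this form appears in~\cite{HT17} in the discussion of lower bounds, but two distances were thought to be needed for the upper bound. An extended treatment~\cite{HT18} is organized around a pair of graphs that sandwich the physical model. It strengthens inductive independence to a bounded clique cover, which we obtain as well. Our step-by-step comparisons refer to the arXiv text of~\cite{HT17}.

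Several ingredients below are known. Ordering links by effective length is due to Kesselheim~\cite{K12}, who also proved sparsity bounds for large subsets of feasible sets, by scaling thresholds and reversing links. Lemma~\ref{L:weak} follows the classical way of bounding the number of simultaneous receivers in a small cell~\cite{GOW07,AD09}; we apply it to both endpoints and at every scale. Inductive orderings with $O(\log\log\Delta)$ longer neighbors, and packing in doubling metrics, are used by Halld\'orsson~\cite{H12} and in~\cite{HT15a,HT15b,HT17}. Our computability proof is the argument of~\cite[Thm.~3]{HT15a}, which applies again once there is only one distance.

\subparagraph*{Paper Organization}
Sec.~\ref{S:method} recalls what is required of a conflict graph, and Sec.~\ref{S:model} fixes the model. The entire proof is in Sec.~\ref{S:proof}. The appendix treats the graphs of~\cite{HT17} and is not needed for Thm.~\ref{T:main}.

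\section{Approximation Method}\label{S:method}

Following~\cite{HT17}, a graph on the links is a \emph{$k$-tight refinement} of the physical model if it has three properties.

\textbf{Refinement.} Its independent sets are feasible.

\textbf{Tightness.} Each feasible set can be partitioned into at most $k$ independent sets.

\textbf{Computability.} Coloring and maximum weight independent set can be approximated efficiently in it.

As in~\cite{HT17}, the last property is established in the form of \emph{constant inductive independence}. A graph is $c$-inductive independent if its vertices can be ordered so that the \emph{post-neighbors} of each vertex, i.e., its neighbors later in the order, contain no independent set of size more than $c$. Given the order, both problems have polynomial time $c$-approximations~\cite{AADK,YB12}. Running these algorithms on a $k$-tight refinement gives $O(k)$-approximations for partitioning links into the fewest feasible sets and for finding a feasible set of maximum weight.

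\section{Model}\label{S:model}

Let $L$ be a finite set of links in a metric space with distance $d$. Link $i$ has a sender $s_i$, a receiver $r_i$, a length $l_i=d(s_i,r_i)>0$ and a threshold $\beta_i\ge 1$. We write $d_{ij}=d(s_i,r_j)$, and $d(i,j)$ for the least distance between an endpoint of $i$ and an endpoint of $j$.

\textbf{Effective Length.} The effective length of link $i$ is $\s_i=\beta_i^{1/\alpha}l_i$. All that we use about it is that $\s_i\ge l_i$. For $S\subseteq L$ let $\Delta(S)=\max_{i,j\in S}\s_i/\s_j$, and let $\Delta=\Delta(L)$. We order the links by non-decreasing effective length, breaking ties arbitrarily. Post-neighbors always refer to this order. Logarithms are to base $2$, and $\log\log x$ is read as $1$ for $x<4$.

\textbf{Feasibility.} Given powers $P:L\to(0,\infty)$, a set $S$ is \emph{$P$-feasible} if
\begin{equation}\label{E:sir}
\sum_{j\in S\setminus\{i\}}\frac{P(j)}{d_{ji}^\alpha}\le\frac{P(i)}{\s_i^\alpha}\qquad\text{for all } i\in S,
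\end{equation}
where a term with $d_{ji}=0$ is infinite. It is \emph{feasible} if it is $P$-feasible for some $P$. Subsets of feasible sets are feasible. The assignments $P_\tau(i)=\s_i^{\tau\alpha}$, for $\tau\in(0,1)$, are \emph{oblivious}: the power of a link does not depend on the other links.

\textbf{Metrics.} We assume that there are constants $C$ and $m<\alpha$ such that, for $0<r\le R$,
\begin{equation}\label{E:pack}
\text{a ball of radius $R$ contains at most $C(R/r)^m$ points of mutual distance at least $r$.}
\end{equation}
The doubling dimension is the infimum of the exponents $m$ for which such a $C$ exists. If it is not attained, we take $m$ slightly larger. This is harmless, since all our hypotheses on $m$ are strict inequalities. Hidden constants may depend on $\alpha,m,C$ and on the parameters of the graph and of $P_\tau$, but never on the links or their thresholds.

\section{Conflict Graph Approximation with a Single Distance}\label{S:proof}

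We state the theorem, define the graph, and prove the three properties in turn. The section ends with an example showing that our range of parameters cannot be widened.

\begin{theorem}[\cite{HT17}]\label{T:main}
In the model of Sec.~\ref{S:model}, the physical model has an $O(\log\log\Delta)$-tight refinement by a family of conflict graphs. The graphs are constant inductive independent, and their independent sets are all feasible under one oblivious power assignment $P_\tau$.
\end{theorem}

\subparagraph*{Conflict Graphs}
Two links conflict if their distance is small compared with a weighted geometric mean of their effective lengths.

\begin{definition}
Let $\gamma\ge 1$ and $\delta\in(0,1)$. The graph $\cH=\cH_\gamma^\delta(L)$ has vertex set $L$, and distinct links $i,j$ with $\s_i\le\s_j$ are adjacent if and only if
\[
d(i,j)\le\gamma\,\s_i^{1-\delta}\s_j^{\delta}.
\]
\end{definition}

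Adjacency, feasibility, $P_\tau$-feasibility and~(\ref{E:pack}) are unchanged when all distances are scaled. Whenever we fix a link $i$, we may therefore assume that $\s_i=1$.

\subparagraph*{Refinement: Independent Sets Are Feasible}
The idea is that the number of links that each use up at least a $t^{-\alpha}$ fraction of the interference allowed at a given link grows with an exponent smaller than $\alpha$.

\begin{theorem}\label{T:refine}
Let $\delta,\tau\in(0,1)$ satisfy $1-\delta(1-m/\alpha)<\tau<\delta$. If the constant $\gamma$ is large enough, then every independent set of $\cH$ is $P_\tau$-feasible.
\end{theorem}

\begin{proof}
Put $\epsilon=\delta-\tau$ and $\eta=\tau+\delta-1$. The hypothesis says that $\epsilon>0$ and $\eta>\delta m/\alpha$, so $q=\delta m/\eta<\alpha$.

Let $S$ be independent, fix $i\in S$ with $\s_i=1$, and put $t_j=d_{ji}/\s_j^\tau$ for $j\in S\setminus\{i\}$. The constraint~(\ref{E:sir}) for $i$ reads $\sum_j t_j^{-\alpha}\le 1$. Since $j$ is not adjacent to $i$,
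\begin{equation}\label{E:t}
t_j>\gamma\,\s_j^{\epsilon}\ \text{ if }\s_j\ge 1,\qquad\text{and}\qquad t_j>\gamma\,\s_j^{-\eta}\ \text{ if }\s_j\le 1.
\end{equation}
In particular, $t_j>\gamma$ for all $j$.

For $t\ge 2$, let $N(t)$ be the number of links with $t_j\le t$. By~(\ref{E:t}), their effective lengths lie in $[t^{-1/\eta},t^{1/\epsilon}]$. Cover this range by $O(\log t)$ intervals $[x,2x]$ with $x\ge t^{-1/\eta}$. The senders of the links counted in one interval have mutual distance at least $x$, by independence. Their distance from $r_i$ is at most
\[
t(2x)^\tau\le 2x\cdot t\,x^{-(1-\tau)}\le 2x\cdot t^{1+(1-\tau)/\eta}=2x\cdot t^{\delta/\eta}.
\]
By~(\ref{E:pack}) there are at most $C2^mt^q$ of them. Hence $N(t)=O(t^q\log t)$, with a constant that does not depend on $\gamma$. Grouping the links by the integer $h$ with $2^{h-1}<t_j\le 2^h$, we get
\[
\sum_j t_j^{-\alpha}\le\sum_{h>\log\gamma}N(2^h)\,2^{-(h-1)\alpha}=O\Big(\sum_{h>\log\gamma}h\,2^{-(\alpha-q)h}\Big).
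\]
The last sum is a tail of a convergent series, so the bound is below $1$ when $\gamma$ is large enough.
\end{proof}

\subparagraph*{Tightness of Refinement}
This part holds in every metric space. We first show that few long links of a feasible set can meet a small ball, whatever powers they use.

\begin{lemma}\label{L:weak}
Let $T$ be a feasible set and let $B$ be a ball of radius $Kx$. If every link of $T$ has effective length at least $x$ and an endpoint in $B$, then $|T|\le 2+2(2K+1)^\alpha$.
\end{lemma}

\begin{proof}
Let $T$ be $P$-feasible and put $c=2K+1$. We consider two groups of links, which together cover $T$.
\begin{itemize}
\item Links $j,k$ with senders in $B$ satisfy $d_{jk}\le 2Kx+l_k\le c\,\s_k$. In this group, let $k$ minimize $P(k)$.
\item Links $j,k$ with receivers in $B$ satisfy $d_{jk}\le l_j+2Kx\le c\,\s_j$. In this group, let $k$ minimize $P(k)/\s_k^\alpha$.
\end{itemize}
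In either case, every other link $j$ of the group has $P(j)/d_{jk}^\alpha\ge c^{-\alpha}P(k)/\s_k^\alpha$. The constraint~(\ref{E:sir}) for $k$ allows at most $c^\alpha$ such links, so each group has at most $1+c^\alpha$ members.
\end{proof}

\begin{theorem}\label{T:tight}
For all $\gamma\ge1$ and $\delta\in(0,1)$, every feasible set $S$ can be partitioned into $O(\log\log\Delta(S))$ independent sets of $\cH$.
\end{theorem}

\begin{proof}
Fix a link $i$ with $\s_i=1$. Each post-neighbor $j$ of $i$ has an endpoint $p_j$ with
\begin{equation}\label{E:near}
d(p_j,s_i)\le d(i,j)+l_i\le 2\gamma\,\s_j^\delta .
\end{equation}
If $x\le\s_j\le 2x^{1/\delta}$, this distance is at most $4\gamma x$. By Lemma~\ref{L:weak} with $K=4\gamma$, the set $S$ contains $O(1)$ post-neighbors of $i$ with effective length in any one interval $[x,2x^{1/\delta}]$.

The sequence $x_0=1$, $x_{h+1}=2x_h^{1/\delta}$ satisfies $\log x_{h+1}\ge\delta^{-h}$, so $O(\log\log\Delta(S))$ such intervals cover $[1,\Delta(S)]$. Thus every $i\in S$ has $O(\log\log\Delta(S))$ post-neighbors in $S$. Coloring $S$ greedily, from the last link to the first, gives the partition.
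\end{proof}

\subparagraph*{Computability}
Inequality~(\ref{E:near}) also gives the third property.

\begin{theorem}\label{T:compute}
For all $\gamma\ge1$ and $\delta\in(0,1)$, the post-neighbors of each link in $\cH$ can be covered by $O(1)$ cliques. In particular, $\cH$ is constant inductive independent.
\end{theorem}

\begin{proof}
Fix $i$ with $\s_i=1$ and put $b=4^{1/(1-\delta)}$. If $j,k$ are post-neighbors with $b\le\s_j\le\s_k$, then~(\ref{E:near}) gives
\[
d(j,k)\le d(p_j,p_k)\le 4\gamma\,\s_k^\delta\le\gamma\,\s_j^{1-\delta}\s_k^\delta .
\]
So the post-neighbors of effective length at least $b$ form a clique.

For the other post-neighbors, the points $p_j$ lie within distance $2\gamma b$ of $s_i$. Choose among these points a maximal set of \emph{centers} of mutual distance at least $1/2$. There are $O(1)$ centers by~(\ref{E:pack}), and each $p_j$ is within $1/2$ of one. Links that share a center are at distance at most $1$ from each other, so they form a clique.
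\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
The interval for $\tau$ in Thm.~\ref{T:refine} is non-empty exactly when $\delta>\alpha/(2\alpha-m)$, and this bound is less than $1$ because $m<\alpha$. Choose any such $\delta<1$, then $\tau$ and $\gamma$ as in Thm.~\ref{T:refine}. Thms.~\ref{T:refine}, \ref{T:tight} and~\ref{T:compute} give the three properties.
\end{proof}

\subparagraph*{Optimality of the Parameter Range}
The example below applies also to the graphs of~\cite{HT17}. For a positive non-decreasing function $f$, distinct links $i,j$ with $\s_i\le\s_j$ are adjacent in their graph $\cG_f$ if and only if
\[
d_{ij}d_{ji}\le\s_i\s_j f(\s_j/\s_i).
\]
For $f(x)=\gamma x^\delta$ this graph is written $\cG_\gamma^\delta$.

\begin{proposition}\label{P:sharp}
Let $\gamma\ge 1$ and $\delta,\tau\in(0,1)$, and let $m$ be a positive integer. Suppose that every set of links in $\mathbb{R}^m$ that is independent in both $\cH_\gamma^\delta$ and $\cG_\gamma^\delta$ is $P_\tau$-feasible. Then $1-\delta(1-m/\alpha)\le\tau\le\delta$.
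\end{proposition}

\begin{proof}
Let all thresholds be $2^\alpha$, let $x$ be large, and put $R=4\gamma x^\delta$. Take one long link, of effective length $x$, with an endpoint at the origin. Inside the shell $R<|z|<2R$, place $\Omega(R^m)$ short links of effective length $1$ on a grid, at mutual distance more than $\gamma$. The other endpoint of the long link is at distance more than $x/2-2R>x/4>R$ from all of them. Since $R>\gamma x^\delta$ and $Rx/4=\gamma x^{1+\delta}$, the set is independent in both graphs, for either orientation of the long link.

If the origin is its sender, the constraint of a short link gives $x^{\tau}\le 2R$. If the origin is its receiver, its own constraint gives $R^{m-\alpha}=O(x^{(\tau-1)\alpha})$. Letting $x\to\infty$ yields the two inequalities.
\end{proof}

Thus $\delta\ge\alpha/(2\alpha-m)$ is necessary in $\mathbb{R}^m$. The auxiliary result~\cite[Thm.~2]{HT17} is stated for all $\delta\in(\delta_0,1)$, where $\delta_0=\frac{\alpha-m+1}{2(\alpha-m)+1}$. For $m\le 1$ our range contains that one. In $\mathbb{R}^m$ with $m\ge2$, Prop.~\ref{P:sharp} shows that the stated range is too wide: for $m=2$ and $\alpha=3$, the correct bound is $3/4$, while $\delta_0=2/3$. The proof there uses the square root of a lower bound on $d_{ij}d_{ji}$ as a lower bound on $d(i,j)$, which is not valid in general. The main theorem is unaffected, since it needs only one value of $\delta<1$.

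\appendix

\section{The Conflict Graphs with Two Distances}

We show that the same method handles the graphs $\cG_f$, including the tightness and computability statements for general $f$~\cite[Thms.~3 and~4]{HT17}.

Let $f$ be positive, non-decreasing and \emph{strongly sub-linear}: for every $c\ge1$ there is a $c'$ such that $cf(x)/x\le f(y)/y$ whenever $x,y\ge 1$ and $x\ge c'y$. This implies $f(x)=o(x)$. Put $x_f=1+\inf\{x\ge1: f(x)<x\}$. For $x>x_f$, let $f^*(x)$ be the least number of applications of $f$ that bring $x$ down to at most $x_f$. For $x\le x_f$, let $f^*(x)=1$.

\begin{theorem}\label{T:product}
In the model of Sec.~\ref{S:model}, and for $f$ as above, the following hold.
\begin{enumerate}
\item[(a)] For $\delta,\tau$ as in Thm.~\ref{T:refine} and $\gamma$ large enough, every independent set of $\cG_\gamma^\delta$ is $P_\tau$-feasible.
\item[(b)] Every feasible set $S$ can be partitioned into $O(f^*(\Delta(S)))$ independent sets of $\cG_f$.
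\item[(c)] If $f(x)\ge 40$ for all $x\ge1$, the post-neighbors of each link in $\cG_f$ can be covered by $O(1)$ cliques.
\end{enumerate}
\end{theorem}

The $h$-th iterate of $f(x)=\gamma x^\delta$ is $z(x/z)^{\delta^h}$, where $z=\gamma^{1/(1-\delta)}=x_f-1$. Hence $f^*(x)=O(\log\log x)$ in this case, and Thm.~\ref{T:main} holds for the graphs $\cG_\gamma^\delta$ too.

\begin{proof}
(a) Any two links satisfy
\begin{equation}\label{E:prod}
d_{ij}d_{ji}\le(d(i,j)+l_i)(d(i,j)+l_j).
\end{equation}
If $d(i,j)$ is attained by two senders or by two receivers, this follows by applying the triangle inequality to each factor. Otherwise, one factor on the left is $d(i,j)$ and the other is at most $d(i,j)+l_i+l_j$, which again gives~(\ref{E:prod}).

If $i,j$ are adjacent in $\cH_{\gamma_0}^\delta$ and $1=\s_i\le\s_j$, then~(\ref{E:prod}) gives $d_{ij}d_{ji}\le(\gamma_0+1)^2\s_j^{1+\delta}$. So $\cH_{\gamma_0}^\delta$ is a subgraph of $\cG_\gamma^\delta$ for $\gamma\ge(\gamma_0+1)^2$, and Thm.~\ref{T:refine} applies.

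\medskip
For (b) and (c), fix $i$ with $\s_i=1$. Given $r\ge1$, put $u_j=r+d_{ji}$ and $v_j=1+d_{ij}/r$. We claim that post-neighbors $j,k$ of $i$ with effective length at least $r$ satisfy
\begin{equation}\label{E:uv}
d_{jk}\le u_jv_k\qquad\text{and}\qquad u_jv_j\le\big(4+2f(\s_j)/r\big)\,\s_j .
\end{equation}
The first bound follows from $d_{jk}\le d_{ji}+l_i+d_{ik}$. For the second, let $D=d_{ij}d_{ji}\le\s_jf(\s_j)$. Since $|d_{ij}-d_{ji}|\le l_i+l_j\le 2\s_j$, we have $d_{ij}+d_{ji}\le 2\sqrt D+2\s_j\le D/r+r+2\s_j$. Therefore $u_jv_j=r+d_{ij}+d_{ji}+D/r\le 4\s_j+2D/r$.

\medskip
(b) Let $T$ be a $P$-feasible set of post-neighbors $j$ with $\s_j\ge r$ and $f(\s_j)\le Kr$, and let $k\in T$ minimize $P(k)/u_k^\alpha$. By~(\ref{E:uv}), every other $j\in T$ satisfies
\[
\frac{P(j)}{d_{jk}^\alpha}\ge\frac{P(j)}{(u_jv_k)^\alpha}\ge\frac{P(k)}{(u_kv_k)^\alpha}\ge(4+2K)^{-\alpha}\frac{P(k)}{\s_k^\alpha}.
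\]
Hence $|T|\le 1+(4+2K)^\alpha$. Taking $r=\max\{1,f(y)\}$ and $K=1$ shows that $S$ contains $O(1)$ post-neighbors with effective length in any interval $(f(y),y]$. Taking $r=1$ and $K=f(x_f)$ shows the same for $[1,x_f]$. As $y$ runs through $\Delta(S),f(\Delta(S)),\dots$, the first $f^*(\Delta(S))$ intervals $(f(y),y]$, together with $[1,x_f]$, cover $[1,\Delta(S)]$. Now color greedily as in Thm.~\ref{T:tight}.

\medskip
(c) Choose $b\ge1$ so that $f(x)\le x/2$ for $x\ge b$, and $20f(x)/x\le f(y)/y$ whenever $y\ge1$ and $x\ge by$. Let $j,k$ be post-neighbors with $b\le\s_j\le\s_k$, and put $y=\s_k/\s_j$. Then $f(\s_k)/\s_j\le f(y)/20$, so~(\ref{E:uv}) with $r=\s_j$ gives
\[
d_{jk}d_{kj}\le(u_jv_j)(u_kv_k)\le 5\s_j\cdot\big(4+f(y)/10\big)\s_k\le\s_j\s_kf(y),
\]
where the last step uses $f(y)\ge40$. So these post-neighbors form a clique.

Every other post-neighbor has an endpoint within distance $1+\sqrt{bf(b)}$ of $s_i$. By~(\ref{E:prod}), two post-neighbors with $d(j,k)\le1$ satisfy $d_{jk}d_{kj}\le4\s_j\s_k$ and are adjacent. Choosing centers as in Thm.~\ref{T:compute} therefore covers the remaining post-neighbors by $O(1)$ cliques.
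\end{proof}

\end{document}
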